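# A short existence proof for robust finite games with bounded payoffs and finitely many types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghassi and Bertsimas proved that a robust finite game with a bounded uncertainty set and no private information has an equilibrium. We derive this theorem in a few lines from Brouwer's theorem for a ball, using one nearest-point projection and one polynomial map. The proof involves no best-response correspondence, and it needs neither the continuity nor the concavity of the worst-case payoffs. Existence under private information follows when payoffs are bounded and each type regards only finitely many type profiles as possible. This includes all finite type spaces. We show by example that the extension to arbitrary type spaces stated by the same authors is false.

**Key words.** Robust games – Equilibrium existence – Brouwer's theorem – Private information

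## 1. Introduction

### 1.1. Robust finite games

Nash [13] proved that every finite game with known payoffs has an equilibrium in mixed strategies. In the robust games of Aghassi and Bertsimas [1], the players know only that the payoff matrix lies in a set $U$, and each maximizes the infimum over $U$ of his expected payoff. The main theorem of that paper [1, Theorem 2] states that, without private information, such a game has an equilibrium whenever $U$ is bounded. The set $U$ need not be closed or convex.

Worst-case payoffs are in general neither linear nor differentiable, and a player may gain from a mixed deviation even though no pure deviation helps him. Nash's map in [13], which tests only pure deviations, therefore does not suffice.

### 1.2. Earlier proofs and related ideas

The proof in [1] shows that the worst-case payoffs are continuous, and concave in each player's own strategy. It then verifies the hypotheses of Kakutani's theorem for the best-response correspondence. Crespi, Radi, and Rocca [4] use the same two properties in a broader model, and Perchet [15] treats more general forms of uncertainty. Given the two properties, one can also quote the theorems of Debreu [5] or Rosen [16], which moves the remaining work into the citation. The shortest complete routes from Brouwer's theorem that we know apply the argument of Nikaidô and Isoda [14], or that of Geanakoplos [8], to the worst-case payoffs.

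Our proof combines two known ideas. The first is to give each player an adversary who selects his payoffs. This interpretation appears in [1, Section 5.2.1]. Mazumdar, Panaganti, and Shi [12] use a game with $2N$ players to compute risk-averse equilibria, and Gangwani and Sinha [7, Lemma 1] use one to characterize distributionally robust equilibria. Both papers establish existence separately, through the worst-case payoffs. Alizadeh, Farsi, and Jalilzadeh [2] formulate distributionally robust equilibrium as a variational inequality. These works are the closest to ours.

The second idea is to solve a variational inequality by projection and Brouwer's theorem. This is the standard proof of the theorem of Hartman and Stampacchia [10]; see Eaves [6] and [11, Chapter I]. Gül, Pearce, and Stacchetti [9] applied a projection map to finite games with known payoffs. We also borrow from [14] the device of summing the players' deviation payoffs. Our contribution is to arrange these ideas so that the theorem follows for every bounded $U$, with no analysis of the worst-case payoffs.

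### 1.3. Contributions and structure of the paper

1. After reviewing two classical facts in Section 2, we prove [1, Theorem 2] at full strength in Section 3. Brouwer's theorem is the only substantial result that this proof quotes.
2. In Section 4, we compare the proof with earlier ones. We also show that a reader who accepts Nash's theorem can replace the fixed point step by compactness.
3. In Section 5, we deduce existence for games with bounded payoffs in which each type regards finitely many type profiles as possible. This contains the result for finite type spaces [1, Theorem 6]. The statement for arbitrary type spaces [1, Theorem 8] is false, and we give a counterexample.

### 1.4. Notation

There are $N<\infty$ players, and player $i$ has $a_i<\infty$ actions. His mixed strategies form the simplex $S_{a_i}$, and $S=\prod_i S_{a_i}$. We write $(\mathbf x^{-i},\mathbf u)$ for the profile $\mathbf x$ with $\mathbf x^i$ replaced by $\mathbf u$. A payoff matrix $\mathbf P$ pays player $i$ the amount $P^i_{(j_1,\dots,j_N)}$ at the action profile $(j_1,\dots,j_N)$. His expected and worst-case payoffs are

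$$
\pi_i(\mathbf P;\mathbf x)=\sum_{j_1,\dots,j_N}P^i_{(j_1,\dots,j_N)}\,x^1_{j_1}\cdots x^N_{j_N},
\qquad
\rho_i(\mathbf x)=\inf_{\mathbf P\in U}\pi_i(\mathbf P;\mathbf x),
$$

where the uncertainty set $U$ is a nonempty set of payoff matrices. The polynomial $\pi_i$ is linear in each of $\mathbf P,\mathbf x^1,\dots,\mathbf x^N$ separately. A profile $\mathbf x\in S$ is an **equilibrium** if $\rho_i(\mathbf x^{-i},\mathbf u)\le\rho_i(\mathbf x)$ for all $i$ and all $\mathbf u\in S_{a_i}$.

## 2. Review of fixed points and nearest points

Let $E$ be a finite-dimensional Euclidean space.

**Theorem 1 (Brouwer [3]).** *A continuous map of a closed ball in $E$ into itself has a fixed point.*

The following lemma is standard. We include its proof so that the whole argument is in view.

**Lemma 1.** *Let $Z\subseteq E$ be nonempty, compact, and convex. Each $\mathbf v\in E$ has a unique nearest point $r(\mathbf v)\in Z$, the map $r$ is continuous, and*

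$$
\langle \mathbf v-r(\mathbf v),\,\mathbf w-r(\mathbf v)\rangle\le 0,\qquad\forall\,\mathbf w\in Z. \tag{1}
$$

*Proof.* A nearest point $\mathbf z$ exists by compactness. For $\mathbf w\in Z$, the function $t\mapsto\|\mathbf v-\mathbf z-t(\mathbf w-\mathbf z)\|^2$ on $[0,1]$ is smallest at $0$, so $\langle\mathbf v-\mathbf z,\mathbf w-\mathbf z\rangle\le0$. Let $\hat{\mathbf z}$ be a nearest point to $\hat{\mathbf v}$. Adding $\langle\mathbf v-\mathbf z,\hat{\mathbf z}-\mathbf z\rangle\le0$ and $\langle\hat{\mathbf v}-\hat{\mathbf z},\mathbf z-\hat{\mathbf z}\rangle\le0$ gives $\|\hat{\mathbf z}-\mathbf z\|^2\le\langle\hat{\mathbf v}-\mathbf v,\hat{\mathbf z}-\mathbf z\rangle$. Hence $\|\hat{\mathbf z}-\mathbf z\|\le\|\hat{\mathbf v}-\mathbf v\|$, which proves uniqueness and continuity. □

## 3. Existence of equilibria without private information

We look for a strategy profile together with one payoff matrix for each player. That matrix will certify that the player cannot gain by deviating.

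**Theorem 2 (Aghassi and Bertsimas [1, Theorem 2]).** *Every robust finite game with a bounded uncertainty set $U$ and no private information has an equilibrium.*

*Proof.* Let $K$ be the closed convex hull of $U$. Since $U$ is bounded, $Z=S\times K^N$ is a compact convex subset of a Euclidean space $E$. For $\mathbf z=(\mathbf x,\mathbf Q_1,\dots,\mathbf Q_N)$ and $\mathbf w=(\mathbf y,\mathbf R_1,\dots,\mathbf R_N)$ in $E$, put

$$
\langle \mathbf g(\mathbf z),\mathbf w\rangle=\sum_{i=1}^N\Big[\pi_i(\mathbf Q_i;\mathbf x^{-i},\mathbf y^i)-\pi_i(\mathbf R_i;\mathbf x)\Big]. \tag{2}
$$

The right side is linear in $\mathbf w$, so this defines a polynomial map $\mathbf g:E\to E$. The $i$th summand vanishes when $(\mathbf y^i,\mathbf R_i)=(\mathbf x^i,\mathbf Q_i)$. In particular, $\langle\mathbf g(\mathbf z),\mathbf z\rangle=0$.

The continuous map $\mathbf v\mapsto r(\mathbf v)+\mathbf g(r(\mathbf v))$ has bounded range. By Theorem 1, applied to a ball containing that range, it has a fixed point $\mathbf v$. Let $\mathbf z=r(\mathbf v)$. Then $\mathbf g(\mathbf z)=\mathbf v-r(\mathbf v)$, so (1) says that the sum (2) is nonpositive for every $\mathbf w\in Z$.

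Choose $\mathbf w$ by replacing the pair $(\mathbf x^i,\mathbf Q_i)$ in $\mathbf z$ with $(\mathbf u,\mathbf P)$. Only the $i$th summand remains, and we obtain

$$
\pi_i(\mathbf Q_i;\mathbf x^{-i},\mathbf u)\le\pi_i(\mathbf P;\mathbf x),
\qquad\forall\, i,\ \ \forall\,\mathbf u\in S_{a_i},\ \ \forall\,\mathbf P\in U. \tag{3}
$$

A linear function has the same infimum over $K$ as over $U$, so the left side is at least $\rho_i(\mathbf x^{-i},\mathbf u)$. Taking the infimum over $\mathbf P\in U$ gives $\rho_i(\mathbf x^{-i},\mathbf u)\le\rho_i(\mathbf x)$. □

## 4. Comparison with other arguments

### 4.1. Steps that are no longer needed

Table 1 lists what each argument requires in order to prove Theorem 2.

**Table 1.** Ingredients of four existence proofs

| Argument | Fixed point theorem | Regularity of $\rho_i$ | Other steps |
|---|---|---|---|
| Aghassi and Bertsimas [1] | Kakutani | Continuity, concavity | Best-response sets are nonempty and convex, and their graph is closed |
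| Method of Nikaidô and Isoda [14] | Brouwer for convex sets | Continuity, concavity | Finite open cover by profitable deviations, continuous weights, contradiction at the fixed point |
| Method of Geanakoplos [8] | Brouwer for convex sets | Continuity, concavity | A penalized best response is unique and continuous, and the penalty is removed at the fixed point |
| Section 3 | Brouwer for a ball | None | Convex hull of $U$, Lemma 1 |

The first three arguments build their maps from the nonsmooth functions $\rho_i$, and so must study those functions first. In Section 3 they appear only in the last two sentences. The usual extension of Brouwer's theorem from balls to compact convex sets already uses Lemma 1, so the lemma adds little to the prerequisites of the other proofs. No minimax theorem is needed, since (3) supplies the required inequality directly.

The price is that the fixed point lies in a space of higher dimension. The proof also uses the multilinearity of $\pi_i$, whereas the other three arguments apply to general concave games.

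### 4.2. A derivation from Nash's theorem

When $U$ is a single point, Theorem 2 is Nash's theorem, so every proof of the former proves the latter. Conversely, Nash's theorem and compactness yield (3), and hence Theorem 2, with no further fixed point argument.

For $\mathbf P\in U$, let $C_{\mathbf P}$ be the closed set of points of $Z$ that satisfy (3) for this $\mathbf P$ and for all $i$ and $\mathbf u$. Given a finite nonempty $F\subseteq U$, form a finite game with $2N$ players. Adversary $i$ chooses the matrix in $F$ from which player $i$ is paid, and receives the negative of that payment. Take a Nash equilibrium of this game. Let $\mathbf x$ be the strategies of the original players, and let $\mathbf Q_i\in K$ be the mean of adversary $i$'s mixed strategy. The best-response conditions of player $i$ and his adversary read

$$
\pi_i(\mathbf Q_i;\mathbf x^{-i},\mathbf u)\le\pi_i(\mathbf Q_i;\mathbf x)\le\pi_i(\mathbf P;\mathbf x),
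\qquad\forall\,\mathbf u\in S_{a_i},\ \ \forall\,\mathbf P\in F.
$$

Thus any finitely many of the sets $C_{\mathbf P}$ have a common point. Since $Z$ is compact, all of them do.

## 5. Games with private information

### 5.1. The model

We follow [1, Section 7.1]. Player $i$ has a type space $\Theta_i$, and a set $V\subseteq U\times\prod_i\Theta_i$ lists the possible pairs of a payoff matrix and a type profile. A behavioral strategy is a map $\mathbf b^i:\Theta_i\to S_{a_i}$, and $B$ is the set of profiles of such maps.

Call a pair $\alpha=(i,t)$ with $t\in\Theta_i$ an **agent**, and put

$$
V_\alpha=\{(\mathbf P,\boldsymbol\theta)\in V\mid\theta_i=t\},
\qquad
\tau_\alpha(\mathbf b,\mathbf u)=\inf_{(\mathbf P,\boldsymbol\theta)\in V_\alpha}\pi_i\big(\mathbf P;\mathbf b^{-i}(\boldsymbol\theta_{-i}),\mathbf u\big).
$$

Agent $\alpha$ **best responds** at $\mathbf b$ if $\mathbf b^i(t)$ maximizes $\tau_\alpha(\mathbf b,\cdot)$ over $S_{a_i}$. An equilibrium is a profile at which every agent best responds. An agent with $V_\alpha=\emptyset$ is indifferent among all strategies and affects nobody, so we discard such agents.

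### 5.2. Existence of equilibria

We treat the agents as separate players, as in Selten's agent normal form [17].

**Theorem 3.** *Consider a robust finite game with private information and bounded $U$. Suppose that, for each agent $\alpha$, only finitely many type profiles occur in $V_\alpha$. Then the game has an equilibrium in $B$. In particular, this holds when all type spaces are finite.*

*Proof.* Let $A$ be a finite nonempty set of agents, and fix a pure action for every agent outside $A$. For $\alpha=(i,t)\in A$, each $(\mathbf P,\boldsymbol\theta)\in V_\alpha$ defines a payoff array for $\alpha$ on the action profiles of $A$: evaluate $P^i$ at the actions of the $N$ distinct agents $(1,\theta_1),\dots,(N,\theta_N)$. Let $U_\alpha$ be the set of these arrays.

The robust game with player set $A$ and bounded uncertainty set $\prod_{\alpha\in A}U_\alpha$ gives $\alpha$ the worst-case payoff $\tau_\alpha(\mathbf b,\mathbf b^i(t))$. By Theorem 2, there is a profile $\mathbf b\in B$ at which all agents in $A$ best respond. If the type spaces are finite, we take $A$ to be the set of all agents, and the proof is complete.

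In general, $B$ is a product of simplices, and it is compact in the product topology by Tychonoff's theorem. By hypothesis, $\tau_\alpha$ depends only on $\mathbf u$ and finitely many coordinates of $\mathbf b$. It is Lipschitz in these variables, being an infimum of multilinear forms with uniformly bounded coefficients. The set of profiles at which $\alpha$ best responds is therefore closed. We have shown that any finitely many of these sets have a common point, so all of them do. □

### 5.3. Nonexistence with an infinite type space

Theorem 8 of [1] asserts existence for bounded $U$ and arbitrary type spaces. The following example shows that existence can fail as soon as a single agent violates the hypothesis of Theorem 3.

**Theorem 4.** *There is a robust game with two players, two actions each, payoffs in $[-1,1]$, and countable type spaces that has no equilibrium in $B$.*

*Proof.* Let $\Theta_1=\{0\}$ and $\Theta_2=\{1,2,\dots\}$. With player 1 choosing the row, put

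$$
\mathbf P_n=\begin{pmatrix}(-1,\ 1-\tfrac1n)&(1,\ 0)\\[2pt](0,\ -\tfrac1n)&(0,\ 0)\end{pmatrix},
\qquad U=\{\mathbf P_n\mid n\ge1\},
\qquad V=\{(\mathbf P_n,(0,n))\mid n\ge1\}.
$$

The consistency requirements of [1, Section 7.1] hold, because $V_{(1,0)}\cap V_{(2,n)}=\{(\mathbf P_n,(0,n))\}$.

Suppose there is an equilibrium in which player 1 takes his first action with probability $p$, and type $n$ of player 2 takes hers with probability $q_n$. Their worst-case payoffs are, respectively,

$$
p\Big(1-2\sup_m q_m\Big)\qquad\text{and}\qquad q_n\Big(p-\frac1n\Big).
$$

If $p>0$, then $q_n=1$ for all $n>1/p$, so the only best response of player 1 is $p=0$. If $p=0$, then $q_n=0$ for all $n$, so his only best response is $p=1$. Both cases are contradictory. □

*Remark.* The proof of [1, Theorem 8] takes $B$ to be compact in the supremum norm. This fails for infinite type spaces. In our example, the strategies that use the first action at type $n$ and the second action at all other types are at distance $1$ from one another.

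## 6. Conclusions

We have given a short proof that robust finite games with bounded uncertainty and no private information have equilibria. Once a payoff matrix for each player is included among the unknowns, the problem is polynomial, and one projection and Brouwer's theorem solve it. With bounded payoffs, the result extends to private information whenever each type regards finitely many type profiles as possible. It does not extend to arbitrary type spaces.
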